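\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\refitem}{\par\noindent\hangindent2.3em\hangafter1 }

\title{A Short Proof of the Optimality Equations for the
Two-dimensional Interference Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hedayat, Xu and Zheng described, by a system of linear equations, the
approximate designs that are universally optimal for direct effects when blocks
are rectangular and side effects do not depend on direction. We give a
self-contained proof of about one page, valid for every positive definite
within-block covariance matrix. Its main step obtains all the equations at once
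from the vanishing of one trace. For type-H covariance, we also find the
supporting arrays from one inequality on pairs of plots, with no computer
verification. We restore a projection matrix missing from the equations in the
2017 version of their paper, and correct its results for the case where the
number of treatments is one less than the block size.
\end{abstract}

\section{Introduction}

In a field trial, the response of a plot may depend on the treatments given to
the plots around it. Interference models account for this through side effects,
which are nuisance parameters when the aim is to compare direct effects. For
blocks laid out in a line, optimal designs were studied by Kunert and Martin
(2000) and Zheng (2015), among others, building on the work of Kushner (1997) on
crossover designs. Hedayat, Xu and Zheng (2017), hereafter HXZ, treated
rectangular blocks. Their main result, Theorem 3, identifies the universally
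optimal approximate designs with the solutions of a linear system in the
proportions of the block arrays. Their Theorems 4--6 determine the constants in
the system, and the arrays that enter it, when the covariance is of type-H.

The established proof of such a system goes back to Kushner (1997), and is the
one followed by Zheng (2015) and HXZ. One shows that symmetric designs form a
complete class and that their information matrix for side effects is
nonsingular. A given optimal design is then mixed with a symmetric optimal one.
The case of equality in the concavity of the Schur complement relates the
Moore--Penrose inverses of the three designs, and this yields one equation. The
other equation and the support condition are deduced separately. The
nonsingularity can be an obstacle: Kong, Zhang and Zheng (2022, Remark 3.2)
need an additional argument for circular designs because it fails there.

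The proof given here uses no complete class theorem, no nonsingularity, and
neither the concavity of the Schur complement nor its case of equality. We
subtract the optimal information matrix from one corner of the joint information
matrix of direct and side effects. E-optimality makes the difference nonnegative
definite, and a trace computation then gives both equations and the support
condition together.

This mechanism is complementary slackness, familiar from the duality theory of
optimal design in Pukelsheim (1980, 1993). Our contribution is to notice that,
with an explicit dual matrix, it replaces the whole mixing argument; no duality
theorem is invoked. The rest of the proof condenses known ideas. The quadratic
functions attached to the arrays, the trace bound and the symmetric solution come
from Kushner (1997), and the averaging of information matrices from Kiefer
(1975). The least squares formula that we start from is the extremal
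representation of Gaffke (1987), which Bailey and Druilhet (2014) also combine
with Kushner's method.

For type-H covariance, HXZ use six comparison lemmas, one of which is checked
numerically for blocks of fewer than 24 plots. We replace them with one
inequality on pairs of plots. This reproves their Theorems 4 and 6 and gives a
corrected form of their Theorem 5. All numbers and corrections refer to the arXiv
version of HXZ; we have not compared it with the journal version, Hedayat, Xu and
Zheng (2020).

Section \ref{sec:notation} sets up the problem. Section \ref{sec:linear} states
and proves the main theorem. Section \ref{sec:Q} gives the supporting arrays for
type-H covariance, and Section \ref{sec:example} illustrates the corrections. The
appendix proves the results of Section \ref{sec:Q}, and is not needed for the
main theorem.

\section{Notations and formulations}\label{sec:notation}

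There are $t\ge2$ treatments and $n$ blocks. A block is an $a\times b$ grid of
$p=ab$ plots, with $2\le a\le b$ and no guard plots. Let $A$ be its adjacency
matrix, so that $A_{uv}=1$ if plots $u$ and $v$ share a side and $A_{uv}=0$
otherwise. An {\it array} is a map $s$ from the plots to $\{1,\dots,t\}$, and
$\cS$ is the set of all arrays. If block $k$ receives array $s$, the response at
its plot $u$ is
\begin{equation}\label{model}
y_{uk}=\mu+\beta_k+\tau_{s(u)}+\sum_vA_{uv}\gamma_{s(v)}+\varepsilon_{uk}.
\end{equation}
Here $\beta$, $\tau$ and $\gamma$ are the block, direct and side effects. The
errors have mean zero and covariance $I_n\otimes\Sigma$, with $\Sigma$ positive
definite.

A prime denotes a transpose and a dot a derivative. Write $1_m$ for the vector of
$m$ ones, $J_m=1_m1_m'$ and $B_m=I_m-J_m/m$. The matrix
$\tilde B=\Sigma^{-1}-\Sigma^{-1}J_p\Sigma^{-1}/(1_p'\Sigma^{-1}1_p)$ is
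nonnegative definite, and its null space is spanned by $1_p$. Let $T_s$ be the
$p\times t$ plot--treatment incidence matrix of $s$, let $F_s=AT_s$, and put
\[
M_s=\begin{pmatrix}C_{s00}&C_{s01}\\ C_{s10}&C_{s11}\end{pmatrix}
=(T_s,F_s)'\tilde B(T_s,F_s).
\]
An approximate design, or {\it measure}, is a probability vector
$\xi=(p_s,s\in\cS)$ giving the proportions of blocks that receive each array. Let
$M_\xi=\sum_sp_sM_s$, with blocks $C_{\xi ij}$. The information matrix for
$\tau$, per block, is
\[
C_\xi=C_{\xi00}-C_{\xi01}C_{\xi11}^-C_{\xi10}.
\]
Since $T_s1_t=1_p$, the matrices $C_{\xi00}$, $C_{\xi10}$ and $C_\xi$ annihilate
$1_t$. For every $\tau\in\R^t$,
\begin{equation}\label{ls}
\tau'C_\xi\tau=\min_{\gamma\in\R^t}\,(\tau',\gamma')M_\xi(\tau',\gamma')'.
\end{equation}
Indeed, if $M_\xi=(G_0,G_1)'(G_0,G_1)$, both sides are the squared distance from
$G_0\tau$ to the column space of $G_1$.

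As in Kiefer (1975), $\xi$ is {\it universally optimal} if it maximizes
$\Phi(C_\xi)$ for every criterion $\Phi$ that is concave, nondecreasing, and
invariant under $C\mapsto S'CS$ for all permutation matrices $S$. The proof below
is the same whether ``nondecreasing'' refers to the Loewner order or only to
scalar multiples. Note that a $t\times t$ matrix $X$ that is fixed by all these
maps is a combination of $I_t$ and $J_t$. Hence
\begin{equation}\label{invariant}
X1_t=0\ \text{ and }\ S'XS=X\text{ for all }S
\quad\Longrightarrow\quad X=\tr(X)B_t/(t-1).
\end{equation}

With $c_{sij}=\tr(B_tC_{sij})$, define
\[
q_s(x)=\tr\{B_t(T_s+xF_s)'\tilde B(T_s+xF_s)B_t\}
=c_{s00}+2c_{s01}x+c_{s11}x^2
\]
and $r(x)=\max_sq_s(x)$. Each $q_s$ is nonnegative, so it is constant or tends to
infinity with $|x|$. Thus $r$ has a minimizer. Fix any minimizer $x^*$, and let
\[
y^*=r(x^*),\qquad \Q=\{s\in\cS:q_s(x^*)=y^*\}.
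\]
Call $s$ {\it active} at $x$ if $q_s(x)=r(x)$. The left and right derivatives of
the convex function $r$ are the least and greatest slopes of the active arrays.
Therefore
\begin{equation}\label{slopes}
x\text{ minimizes }r\iff
\dot q_{s_1}(x)\le0\le\dot q_{s_2}(x)\text{ for some }s_1,s_2\text{ active at }x,
\end{equation}
where $s_1=s_2$ is allowed.

\section{The general optimality condition}\label{sec:linear}

\begin{theorem}\label{thm:main}
Under Model (\ref{model}) with any positive definite $\Sigma$, universally
optimal measures exist, and they are exactly the measures satisfying
\begin{align}
\sum_{s\in\Q}p_s(C_{s00}+x^*C_{s01}B_t)&=y^*B_t/(t-1),\label{eq1}\\
\sum_{s\in\Q}p_s(C_{s10}+x^*C_{s11}B_t)&=0,\label{eq2}\\
p_s&=0\quad\text{for }s\notin\Q.\label{eq3}
\end{align}
\end{theorem}

\begin{proof}
Put
\[
C^*=\frac{y^*B_t}{t-1},\qquad
N_\xi=M_\xi-\begin{pmatrix}C^*&0\\0&0\end{pmatrix},\qquad
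Z=\begin{pmatrix}B_t\\x^*B_t\end{pmatrix}.
\]
Given (\ref{eq3}), equations (\ref{eq1}) and (\ref{eq2}) are the upper and lower
blocks of $N_\xi Z=0$. By (\ref{ls}) and the definition of $q_s$, every measure
satisfies
\begin{align}
\tau'(C_\xi-C^*)\tau&=\min_\gamma\,(\tau',\gamma')N_\xi(\tau',\gamma')',
\label{key1}\\
\tr(Z'N_\xi Z)&=\sum_sp_s\{q_s(x^*)-y^*\}\le0,\label{key2}
\end{align}
and the last sum is zero if and only if (\ref{eq3}) holds.

{\it The system has a solution.} By (\ref{slopes}), some measure on $\Q$ has
$\sum_sp_s\dot q_s(x^*)=0$. Let $\xi$ be its average over all relabelings of the
treatments. A relabeling turns $C_{sij}$ into $S'C_{sij}S$ and preserves $q_s$.
So $\xi$ is still supported on $\Q$, and both blocks of $N_\xi Z$ are multiples
of $B_t$ by (\ref{invariant}). The lower block has trace
$\frac12\sum_sp_s\dot q_s(x^*)=0$, so it vanishes. The upper block then has trace
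$\tr(Z'N_\xi Z)=0$, so it vanishes too.

{\it Sufficiency.} Let $\xi$ be a solution. By (\ref{eq2}), the identity
$C_{\xi01}C_{\xi11}^-C_{\xi11}=C_{\xi01}$ and (\ref{eq1}),
\[
C_\xi=C_{\xi00}+x^*C_{\xi01}B_t=C^*.
\]
For any measure $\zeta$, apply (\ref{key1}) to the columns of $Z$ and add. This
gives $\tr(C_\zeta)-y^*\le\tr(Z'N_\zeta Z)\le0$. Hence, by (\ref{invariant}),
every criterion satisfies
\[
\Phi(C_\zeta)\le\Phi\Big(\frac1{t!}\sum_SS'C_\zeta S\Big)
=\Phi\Big(\frac{\tr(C_\zeta)}{t-1}B_t\Big)\le\Phi(C^*).
\]

{\it Necessity.} Let $\xi$ be universally optimal, and take the E-criterion
$\Phi(C)=\min\{\tau'C\tau:\tau'\tau=1,\ \tau'1_t=0\}$. We have seen that $C^*$ is
attained, so $\Phi(C_\xi)\ge y^*/(t-1)$. As $C_\xi1_t=0$, this says that
$C_\xi-C^*$ is nonnegative definite. By (\ref{key1}), so is $N_\xi$. The trace in
(\ref{key2}) is therefore the sum of the squared entries of $N_\xi^{1/2}Z$, and
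it must be zero. This gives both $N_\xi Z=0$ and (\ref{eq3}).
\end{proof}

Theorem \ref{thm:main} is Theorem 3 of HXZ, with the factor $B_t$ restored on the
left of (\ref{eq1}) and (\ref{eq2}), where it also stands in the one-dimensional
equations of Zheng (2015). The factor makes no difference if $x^*=0$, or if
$a=b=2$, where $\tilde BF_s1_t=0$. In every other case it is indispensable.
Without it, multiplying (\ref{eq2}) by $1_t'$ and $1_t$ would give
$x^*(A1_p)'\tilde B(A1_p)=0$, although $A1_p$ is not constant. Also, HXZ define
$y^*$ as $\max_\xi\min_x\sum_sp_sq_s(x)$. This is the same number as ours: it is
at most $r(x^*)$, and the measure in the first step attains that bound.

The first step applies to any {\it pseudo symmetric} measure, meaning one whose
matrices $C_{\xi ij}$ are all combinations of $I_t$ and $J_t$. Such a measure is
therefore universally optimal if and only if it is supported on $\Q$ and
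\begin{equation}\label{scalar}
\sum_{s\in\Q}p_s\dot q_s(x^*)=0,
\end{equation}
which is Theorem 2 of HXZ. Since (\ref{scalar}) is twice the trace of
(\ref{eq2}), it is necessary for the universal optimality of any measure.

\section{Theoretical form of $\Q$ for type-H covariance}\label{sec:Q}

If $\Sigma=\sigma^2I_p+h1_p'+1_ph'$ for some $h\in\R^p$, then
$\tilde B=B_p/\sigma^2$ (Kushner, 1997). This only rescales $y^*$, so from now on
we take $\Sigma=I_p$.

Let $d_u$ be the degree of plot $u$, that is, its number of neighbors. Put
$L=2a+2b$, $\delta=\min(a,3)$ and
\begin{gather*}
D_1=\sum_ud_u=4p-L,\qquad D_2=\sum_ud_u^2=16p-7L+8,\\
V=D_2-D_1^2/p=L+8-L^2/p\ge0,\qquad \eta=D_1-V/t.
\end{gather*}
A {\it corner pair} consists of two adjacent plots of degrees $2$ and $\delta$. A
{\it match} of an array is an unordered pair of distinct plots with the same
treatment. Let $\Q_k$ be the set of arrays that have exactly $k$ matches, all of
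them corner pairs. The grid has no triangles, so these matches are disjoint.
Hence $k\le4$, and $k\le2$ if $a=2$, in which case HXZ write $\Q_k^*$ for $k=1,2$.
The top two plots of the first column form a corner pair, as do those of the last
column. So for $k\le2$, the set $\Q_k$ is nonempty exactly when $t\ge p-k$.
Finally, call an array {\it balanced} if the replications of the $t$ treatments
differ by at most one.

Define
\begin{align*}
w(x)&=2x-(1+2x)(1+\delta x)/p,\\
g_k(x)&=p-1-2D_1x/p+(\eta-D_2/p)x^2+2kw(x).
\end{align*}
The appendix shows that $q_s=g_k$ for $s\in\Q_k$. The least root of $w$ is
\[
\rho=\frac{2p-2-\delta-\sqrt{(2p-2-\delta)^2-8\delta}}{4\delta},
\]
and $\dot g_1(x)=2(Hx-K)/p$, where
\[
K=2p-L+2+\delta>0,\qquad H=p\eta-D_2-4\delta.
\]

\begin{theorem}\label{thm:few}
Let $\Sigma=I_p$ and $t\le p-2$, and let $\ell$ be the remainder of $p$ modulo
$t$. Then $x^*=0$ minimizes $r$, the corresponding $\Q$ is the set of balanced
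arrays, and
\[
y^*=p-\frac{p^2+\ell(t-\ell)}{pt}.
\]
\end{theorem}

\begin{theorem}\label{thm:many}
Let $\Sigma=I_p$ and $t\ge p-1$.\\
$(I)$ If $t=p-1$ and $b\ge4$, then $x^*=K/H$ minimizes $r$, with $y^*=g_1(x^*)$
and $\Q=\Q_1$.\\
$(II)$ If $t\ge p$ or $b\le3$, then $x^*=\rho$ minimizes $r$, with
$y^*=g_0(\rho)$ and $\Q=\bigcup_{k=0}^4\Q_k$.
\end{theorem}

Theorem \ref{thm:few} is Theorem 4 of HXZ, and the case $t\ge p$ of Theorem
\ref{thm:many} is their Theorem 6. The case $t=p-1$ corrects their Theorem 5 in
two respects. For $a\ge3$, their formula for $x^*$ gives half of $K/H$. For
$2\times3$ and $3\times3$ blocks, the set $\Q$ is larger than the set $\Q_1$
stated there.

\section{Examples}\label{sec:example}

\begin{example}
Let $(a,b,t)=(3,4,11)$. Then
$g_1(x)=\frac{65}6-\frac52x+\frac{1583}{66}x^2$, $x^*=165/3166$ and $\Q=\Q_1$.
By (\ref{scalar}), every pseudo symmetric measure on $\Q_1$ is universally
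optimal, in agreement with Example 6 of HXZ. As $x^*\ne0$, none of these measures
would satisfy (\ref{eq2}) without the factor $B_t$.
\end{example}

\begin{example}
Let $(a,b,t)=(2,3,5)$. The arrays
\[
\begin{bmatrix}1&2&4\\1&3&5\end{bmatrix}\in\Q_1,\qquad
\begin{bmatrix}1&2&4\\1&3&4\end{bmatrix}\in\Q_2
\]
have $g_1(x)=\frac{14}3-2x+\frac{101}{15}x^2$ and
$g_2(x)=\frac{13}3+\frac23x+\frac{27}5x^2$. The curves cross at
$x^*=1-\sqrt3/2$, where $g_1$ is still decreasing. By (\ref{scalar}), every
universally optimal measure puts mass
$\dot g_1(x^*)/\{\dot g_1(x^*)-\dot g_2(x^*)\}\approx0.085$ on $\Q_2$. So the
design in Example 4 of HXZ, which uses only $\Q_1$, is not universally optimal.
The loss is small, since $\min g_1\approx4.5182$ and $y^*\approx4.5196$. The same
happens in their Example 5, with $(a,b,t)=(3,3,8)$, where (\ref{scalar}) requires
a mean of about $1.041$ matches per block.
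\end{example}

\begin{example}
Let $(a,b,t)=(2,2,2)$. The possible functions $q_s$ are $0$, $2$, $2(1-2x)^2$ and
$1+(1-2x)^2/2$. So every point of $[0,1]$ minimizes $r$, and the positivity of
$c_{s11}$ asserted in Lemma 2 of HXZ fails. Theorem \ref{thm:main} holds with any
of these minimizers.

For $\Sigma=I_p$ this is the only case in which $x^*$ is not unique. If $a=b=2$
and $t\ge3$, then $y^*=2$ and $r(x)\ge g_1(x)=2+(1-2x)^2/2$. If $b\ge3$, degrees
$2$ and $3$ both occur, and the entries in row $u$ of $F_sB_t$ equal $-d_u/t$
modulo $1$. The rows are then not all equal, so every $c_{s11}$ is positive and
$r$ is strictly convex.
\end{example}

\section{Appendix}

Lemma \ref{lem:pairs} compares all arrays at once. Lemma \ref{lem:sign} is a
scalar calculation that separates the two parts of Theorem \ref{thm:many}. Both
theorems are then proved by checking (\ref{slopes}).

\begin{lemma}\label{lem:pairs}
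For $u\ne v$, let $w_{uv}(x)=2xA_{uv}+x^2(A^2)_{uv}-(1+xd_u)(1+xd_v)/p$. Then
\begin{equation}\label{pairs}
q_s(x)=g_0(x)+2\sum_{\text{matches }\{u,v\}\text{ of }s}w_{uv}(x).
\end{equation}
If $s\in\Q_k$, then $q_s=g_k$. Any other array with $k$ matches has
$q_s(x)<g_k(x)$ for $0<x\le1/2$.
\end{lemma}

\begin{proof}
The off-diagonal entries of $W=(I_p+xA)B_p(I_p+xA)$ are the $w_{uv}(x)$, and
\[
q_s(x)=\tr(WT_sB_tT_s')=\tr(WT_sT_s')-1_p'W1_p/t.
\]
The $(u,v)$ entry of $T_sT_s'$ is $1$ if $s(u)=s(v)$ and $0$ otherwise. Moreover
$\tr W=p+x^2D_1-(p+2xD_1+x^2D_2)/p$ and $1_p'W1_p=x^2V$. This gives
(\ref{pairs}).

Adjacent plots have no common neighbor, and their degrees, in increasing order,
are at least $2$ and $\delta$. So $w_{uv}=w$ for a corner pair, and
$w_{uv}(x)<w(x)$ for any other adjacent pair when $x>0$. Nonadjacent plots have
at most two common neighbors, so $w_{uv}(x)\le2x^2-(1+2x)^2/p$ for $x>0$. For
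such a pair and $0<x\le1/2$,
\[
w(x)-w_{uv}(x)\ge x\{2-2x-(1+2x)/p\}\ge x(1-2/p)>0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sign}
If $t=p-1$, then $\dot g_1(\rho)>0$ if and only if $b\ge4$.
\end{lemma}

\begin{proof}
We need the sign of $H\rho-K$. Suppose first that $L\ge16$, which forces
$b\ge4$. The equation $w(\rho)=0$ gives $(2p-2-\delta)\rho>1$, and $L^2\ge16p$
gives $V\le L-8$. Expanding,
\[
H-K(2p-2-\delta)=p(L-16)+(5-\delta)L+\delta^2-4-\frac{pV}{p-1}\ge2L-2V>0.
\]
Hence $H\rho>K$. The six grids with $L<16$ are settled by substitution. In the
last row of the table, the first entry is exact and the others are rounded.
\[
\begin{array}{c|ccc|ccc}
(a,b)&(2,2)&(2,3)&(3,3)&(2,4)&(2,5)&(3,4)\\ \hline
H&8&202/5&263/2&684/7&538/3&3166/11\\
K&4&6&11&8&10&15\\
H\rho&4&5.41&10.50&8.38&11.39&15.41
\end{array}
\]
\end{proof}

Both of the remaining proofs use the inequality
\begin{equation}\label{g2}
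\dot g_2(0)=2(L-4-2\delta)/p\ge0.
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm:few}]
Let $f_m$ be the replication of treatment $m$ in $s$. Then
$q_s(0)=p-\sum_mf_m^2/p$. So the arrays active at $0$ are the balanced ones, and
$r(0)$ has the stated value. If $E_s$ is the number of matches of $s$ formed by
adjacent plots, then
\[
\tfrac12\dot q_s(0)=c_{s01}=\tr(B_pAT_sT_s')=2E_s-\frac1p\sum_ud_uf_{s(u)}.
\]
By (\ref{slopes}), we need a balanced array with $c_{s01}\le0$ and one with
$c_{s01}\ge0$.

For the first, permute the plots of a balanced array uniformly at random. The
mean of $T_sT_s'$ is $(1-\pi)I_p+\pi J_p$ for some $\pi\in[0,1]$. So the mean of
$c_{s01}$ is $-(1-\pi)D_1/p\le0$.

For the second, if $t=p-2$, take $s\in\Q_2$ and use (\ref{g2}). If $t=p-3$, then
$b\ge3$. Take an array whose only matches are the top two plots of each of the
columns $1$, $2$ and $b$. By (\ref{pairs}), its slope at $0$ exceeds
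$\dot g_2(0)$ by $2\dot w_{uv}(0)=4-2(d_u+d_v)/p>0$, where $\{u,v\}$ is the match
in column $2$.

If $t\le p-4$, follow a path that snakes through the grid row by row. Cut it into
$t$ segments whose sizes differ by at most one, and give each its own treatment.
Then $E_s\ge p-t$, so
\[
c_{s01}\ge2(p-t)-\lceil p/t\rceil D_1/p.
\]
If $p=6$, then $t=2$ and this bound equals $1$. Otherwise $L\ge12$, and the bound
is at least
\[
2(p-t)-\frac{p+t-1}{t}\cdot\frac{4p-12}{p}
=\frac{2\{p(t-2)(p-t-4)+6(t-1)\}}{pt}>0.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:many}]
We have $w(0)<0$ and $w(1/(p-2))=(p-2-\delta)/(p-2)^2\ge0$. So
$0<\rho\le1/(p-2)\le1/2$, and $w<0$ on $[0,\rho)$.

$(I)$ By Lemma \ref{lem:sign}, the zero $x=K/H$ of $\dot g_1$ lies in $(0,\rho)$.
Since $t<p$, every array has some number $k\ge1$ of matches. Lemma
\ref{lem:pairs} gives $q_s(x)\le g_k(x)\le g_1(x)$, with equality throughout
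exactly when $s\in\Q_1$. These arrays have slope zero at $x$, so (\ref{slopes})
holds.

$(II)$ All the $g_k$ agree at $\rho$. By Lemma \ref{lem:pairs}, the arrays active
at $\rho$ are those in $\bigcup_k\Q_k$, and $r(\rho)=g_0(\rho)$. An array in
$\Q_2$ has nonnegative slope at $\rho$, by (\ref{g2}) and the convexity of $q_s$.
If $t=p-1$ and $b\le3$, an array in $\Q_1$ has nonpositive slope by Lemma
\ref{lem:sign}. If $t\ge p$, an array in $\Q_0$ does, because $\eta\le D_1$ and
$D_2\ge2D_1$ give
\[
\dot g_0(\rho)\le\frac{2D_1}{p}\{(p-2)\rho-1\}\le0.
\]
Again (\ref{slopes}) holds.
\end{proof}

\bigskip
\noindent{\bf References}
\bigskip

\refitem Bailey, R. A. and Druilhet, P. (2014). Optimal cross-over designs for
full interaction models. {\it Ann. Statist.} {\bf 42} 2282--2300.

\refitem Gaffke, N. (1987). Further characterizations of design optimality and
admissibility for partial parameter estimation in linear regression.
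{\it Ann. Statist.} {\bf 15} 942--957.

\refitem Hedayat, A. S., Xu, H. and Zheng, W. (2017). Universally optimal designs
for the two-dimensional interference model. arXiv:1705.08074.

\refitem Hedayat, A. S., Xu, H. and Zheng, W. (2020). Optimal designs for the
two-dimensional interference model. {\it J. Amer. Statist. Assoc.} {\bf 115}
1812--1821.

\refitem Kiefer, J. (1975). Construction and optimality of generalized Youden
designs. In {\it A Survey of Statistical Design and Linear Models}
(J. N. Srivastava, ed.). North-Holland, Amsterdam.

\refitem Kong, X., Zhang, X. and Zheng, W. (2022). Optimal and efficient circular
designs with neighboring effects. arXiv:2206.00521.

\refitem Kunert, J. and Martin, R. J. (2000). On the determination of optimal
designs for an interference model. {\it Ann. Statist.} {\bf 28} 1728--1742.

\refitem Kushner, H. B. (1997). Optimal repeated measurements designs: The linear
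optimality equations. {\it Ann. Statist.} {\bf 25} 2328--2344.

\refitem Pukelsheim, F. (1980). On linear regression designs which maximize
information. {\it J. Statist. Plann. Inference} {\bf 4} 339--364.

\refitem Pukelsheim, F. (1993). {\it Optimal Design of Experiments}. Wiley,
New York.

\refitem Zheng, W. (2015). Universally optimal designs for two interference
models. {\it Ann. Statist.} {\bf 43} 501--518.

\end{document}
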